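\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tru}{true}
\DeclareMathOperator{\fal}{false}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The price of robustness in entropy-regularized SDP\\relaxations for permutation synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
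\maketitle

\begin{abstract}
Lindsey and Shi showed that entropy-regularized semidefinite programs (SDPs) recover partial permutations from uncorrupted matches, with a number of dual variables that does not depend on the solution rank. We determine how far this extends to corrupted matches. In our model, each of $N$ images has $K$ keypoints, about half of which show randomly chosen landmarks from a set of size $M\ge2K$. Each landmark is seen about $n$ times. We allow any constraints or penalties that depend on $m\le NKM$ data-independent linear measurements and charge nothing at the identity matrix. Under mild growth conditions, the largest adversarial corruption rate at which the regularized solution keeps a constant margin between true and false matches is
\[
\Theta\Big(\frac1{\log n}+\frac{m}{NKM}\Big).
\]
A constant rate therefore requires as many dual variables, up to a constant factor, as a dense rank-$M$ factor has entries. The `strong' SDP tolerates $\Theta(1/\log n+K/M)$, and no tighter convex relaxation with the same objective improves this order. For $m=o(NKM/\log n)$ and rate $c/\log n$, the best margin tends to exactly $1-\tanh c$. If every keypoint shows a landmark, the results hold up to a logarithmic factor in the dependence on $m$.
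\end{abstract}

\section{Introduction}

Reconstructing a scene from photographs begins with deciding which keypoints in different images show the same point in space. Pairwise feature matching supplies a noisy guess, stored as a sparse binary matrix $Q$. \emph{Partial permutation synchronization} (PPS) is the task of turning $Q$ into a consistent partition of the keypoints.

Lindsey and Shi \cite{LS} approach PPS through semidefinite relaxations regularized by the von Neumann entropy. For $N$ images with $K$ keypoints each, their `weak' SDP has $O(NK)$ constraints and their `strong' SDP has $O(NK^2)$. The solution is stored implicitly, through one dual variable per constraint. A low-rank or spectral solver instead stores $NKM$ numbers, where $M$ is the number of scene points. Lindsey and Shi prove that both regularized solutions converge to the ground truth as the regularization vanishes, provided that the data are uncorrupted. In their experiments on corrupted data the two relaxations behave very similarly. This raises two questions.
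\begin{itemize}
\item \textbf{Robustness}: How much corruption does the recovery theorem survive, if the regularization is tuned as well as possible?
\item \textbf{Size}: Can a few well-chosen constraints provide the robustness of many, with no dependence on $M$?
\end{itemize}
We answer both in a model with random visibility and adversarial corruption.

\subsection{Related Work}

The closest work is \cite{LS}, which builds on the framework of \cite{Lin}. Cai and Lindsey \cite{CL} prove convergence rates for solvers of these SDPs and bound the effect of regularization on the objective value. The recovery theorems of \cite{LS} assume uncorrupted data.

Guarantees under random corruption are known for other methods. These include MatchLift \cite{CGH}, which imposes order $(NK)^2$ entrywise inequalities, the spectral method \cite{Ling}, and projected power iterations \cite{HL}. Nonuniform corruption can defeat least-squares formulations \cite{SLL}, while methods based on cycle consistency tolerate a constant adversarial rate \cite{CEMP}. Our hard instance models a symmetric scene, a familiar source of errors in 3D reconstruction \cite{WS}.

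Sketching can reduce the size of an SDP \cite{BF,LPV,MX}. Lower bounds on semidefinite extension complexity \cite{LRS,KL} concern the order of the matrix variable for computationally hard problems. Here the recovery problem is easy and the order is fixed, and we count the constraints up to a constant factor. We know of no earlier lower bound of this kind for synchronization.

Our main tool concerns sets of the form $\{X\succeq0:X-\I\perp\mathcal S\}$, which also appear in the quantum Lov\'asz number \cite{DSW}. Greedy orthogonalization against a matrix space $\mathcal S$ is used to construct quantum codes in \cite{KLV,Wea}; see \cite{Liu} for a recent sharp result on that problem. Those results seek some subspace on which $\mathcal S$ compresses to scalars. We need to approximate a prescribed random matrix, with $\dim\mathcal S$ far larger than its order. The idea of projecting each random increment onto the kernel of the constraints is borrowed from discrepancy theory \cite{LM}.

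\subsection{Our Contributions}

The following statements refer to the model and growth conditions of Section~\ref{sec:prelim}, with about half of the keypoints unmatched. Each landmark is seen about $n$ times. Robustness means that the entries of the regularized solution keep a constant average margin between true and false matches.
\begin{itemize}
\item We show that the optimal corruption tolerance with $m\le NKM$ data-independent linear measurements is $\Theta(1/\log n+m/(NKM))$. The impossibility result covers all constraints and penalties that charge nothing at the identity, convex or not, at every temperature.
\item We deduce that the weak SDP tolerates $\Theta(1/\log n)$ and the strong SDP tolerates $\Theta(1/\log n+K/M)$. With the same objective, even the convex hull of all PPS solutions does no better than the strong SDP, up to a constant factor.
\item For $m=o(NKM/\log n)$ and rate $c/\log n$, we find the limiting optimal margin, $1-\tanh c$. It is already attained with $m=0$.
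\end{itemize}
The impossibility results come from an estimate of independent interest, Proposition~\ref{prop:hide}. A random partition matrix can be made to agree \emph{exactly} with the identity on a given space of linear measurements, by a small movement of its Gram vectors.

\subsection{Outline}

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:hide} constructs the feasible points used in the impossibility results. Section~\ref{sec:rec} proves the matching recovery guarantees. The appendices complete the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\ip AB=\Tr[A^\top B]$, and $\|\cdot\|$, $\|\cdot\|_\Fro$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The letter $C$ and the symbols $O(\cdot)$, $\lesssim$ stand for absolute constants.

\subsection{Random visibility and adversarial corruption}

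There are $N$ images, $L=NK$ keypoints and $M$ landmarks. Fix $\alpha\in\{\frac12,1\}$. Each keypoint is independently an \emph{inlier} with probability $\alpha$, and an \emph{outlier} otherwise. Independently in each image, the inliers receive distinct, uniformly random landmarks. The case $\alpha=1$ is the synthetic ground truth of \cite{LS} with equal image sizes.

The inliers showing landmark $k$ form its \emph{track}, whose length $L_k$ is binomial with mean $n:=\alpha L/M$. Throughout, $n\to\infty$ and
\begin{equation}\label{eq:growth}
M\text{ is even},\qquad 2\le K\le M/2,\qquad M\ge\log^2n,\qquad \log L\le\sqrt n .
\end{equation}
All statements are for sufficiently large $n$. Put $\zeta:=n^{-1/5}$. By the Chernoff and union bounds, with probability at least $1-1/n$,
\begin{equation}\label{eq:tracks}
|L_k-n|\le\zeta n\quad\text{for all }k .
\end{equation}

Let $P\in\{0,1\}^{L\times M}$ record the landmark of each inlier, and let $P^{(i)}$ be its block for image $i$. Let $\Omega$ be the coordinate projector onto the outliers. The ground truth is $X^\star:=PP^\top+\Omega$. More generally, a \emph{PPS solution} is the binary matrix of any partition of the keypoints whose classes meet each image at most once. The identity $\I$ is one.

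An input $Q$ is a symmetric matrix with $Q^{(i,i)}=\I_K$ whose other blocks $Q^{(i,j)}$ are partial permutation matrices. An ordered pair $(a,b)$ of keypoints is a \emph{false match} if $Q_{ab}>X^\star_{ab}$, and a \emph{missing match} if $Q_{ab}<X^\star_{ab}$. Let $F$ be the indicator matrix of the false matches. We call $Q$ \emph{$q$-admissible} if no outlier has a false match and each inlier has at most $qn$ false and at most $qn$ missing matches.

\subsection{Regularized schemes}

Let $\mathcal E:=\{X\in\R^{L\times L}:X\succeq0,\ \diag(X)=\mathbf 1\}$ and $S(X):=\Tr[X\log X]$. On $\mathcal E$ this differs from the regularizer of \cite{LS} by a constant.

A \emph{scheme with $m$ measurements} consists of symmetric matrices $A_1,\dots,A_m$, fixed before the ground truth is drawn, and a lower semicontinuous penalty $f:\mathcal E\to[0,\infty]$. We require that $f(\I)=0$ and that $f(X)$ depend only on $\ip{A_1}X,\dots,\ip{A_m}X$. At inverse temperature $\beta>0$ the scheme outputs any solution $X_\beta$ of
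\begin{equation}\label{eq:sdp}
\underset{X\in\mathcal E}{\text{minimize}}\quad-\ip QX+f(X)+\beta^{-1}S(X).
\end{equation}
Any $m$ linear equations or inequalities valid for all PPS solutions define a scheme, with $f\in\{0,\infty\}$. In particular, so do the three SDPs of \cite{LS}:
\begin{itemize}
\item the \emph{GW-type} SDP, with $m=0$;
\item the \emph{weak} SDP, which imposes $\mathbf 1^\top X^{(i,i)}\mathbf 1=K$ for all $i$, with $m=N$;
\item the \emph{strong} SDP, which imposes $X^{(i,i)}=\I_K$ for all $i$, with $m=N\binom K2$.
\end{itemize}
For these three, $\I$ is strictly feasible. By Lagrange duality, $X_\beta$ is then the unique feasible matrix of the form $e^{\beta Q+\Lambda}$, where $\Lambda$ lies in the span of the $A_j$ and the diagonal matrices.

The masked recovery procedure of \cite{LS} treats $X_{ab}$ as a score for the match $(a,b)$. Let $\tru(X)$ be the mean of $X_{ab}$ over ordered pairs in a common track, including $a=b$. Let $\fal(X)$ be the mean of $|X_{ab}|$ over false matches, or $0$ if there are none. The \emph{margin} is
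\[
\mar(X):=\tru(X)-\fal(X)\in[-1,1].
\]
The ground truth has margin $1$. If $\mar(X)=1-o(1)$, then thresholding at $\frac12$ keeps almost all true matches and rejects almost all false ones.

\subsection{Standard inequalities}

We use five known facts. For (i), (ii) and (iv) see \cite{Bha,Car}.
\begin{enumerate}
\item[(i)] (Peierls and Jensen.) Let $X\succeq0$, and let $\Pi_j$ be orthogonal projectors summing to $\I$. With $w_j=\ip{\Pi_j}X$, we have $S(X)\ge\sum_jw_j\log(w_j/\mathrm{rank}\,\Pi_j)$.
\item[(ii)] (Klein.) For $X\succeq0$ and symmetric $H$, we have $S(X)\ge\ip XH+\Tr X-\Tr\,e^H$.
\item[(iii)] (Data processing \cite{Lind}.) Let $X,X'\succ0$ have equal traces, and let $E_j\succeq0$ sum to $\I$. With $p_j=\ip{E_j}X$ and $p_j'=\ip{E_j}{X'}$, we have $\ip{\log X-\log X'}{X-X'}\ge\sum_j(p_j-p_j')\log(p_j/p_j')$.
\item[(iv)] (Mirsky.) The sorted eigenvalues of two symmetric matrices $A,B$ differ by at most $\|A-B\|_1$ in $\ell^1$ and by at most $\|A-B\|_\Fro$ in $\ell^2$.
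\item[(v)] (Matrix Bernstein \cite{Tro}.) Let $B_j$ be independent, centered, symmetric $L\times L$ matrices with $\|B_j\|\le1$ and $\|\sum\E B_j^2\|\le v$. Then $\|\sum B_j\|\ge u$ has probability at most $2L\exp(-u^2/(2v+2u/3))$.
\end{enumerate}

\section{The price of entropic regularization}\label{sec:main}

Assume the model of Section~\ref{sec:prelim}, including \eqref{eq:growth}. Let $0\le m\le LM$ and $0<q\le\frac14$, and set
\[
\ve:=\frac m{LM}=\frac m{NKM},\qquad
\ve':=\begin{cases}\ve&\text{if }\alpha=\frac12,\\ \ve\log(e/\ve)&\text{if }\alpha=1,\end{cases}
\]
with $\ve'=0$ when $m=0$. For a given scheme, define the \emph{worst-case margin}
\[
\mathfrak M(q):=\E\ \min_{Q\ q\text{-admissible}}\ \sup_{\beta>0}\ \mar(X_\beta).
\]
The supremum also runs over all solutions of \eqref{eq:sdp}. Thus the temperature may be chosen with knowledge of both the data and the ground truth.

\begin{thm}\label{thm:lower}
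Every scheme with $m$ measurements satisfies
\[
\mathfrak M(q)\le\frac Cq\Big(\frac1{\log n}+\ve'\Big).
\]
\end{thm}

\begin{thm}\label{thm:upper}
There are a convex scheme with at most $m$ measurements and a value of $\beta$, depending only on $N,K,M,\alpha,m$, such that the following holds with probability $1-o(1)$. For every $q$ and every $q$-admissible $Q$,
\[
\mar(X_\beta)\ge1-Cq\Big(\frac1{\log n}+\ve\Big)^{-1}-o(1).
\]
The GW-type, weak and strong SDPs are such schemes for their respective values of $m$.
\end{thm}

For $\alpha=\frac12$, these theorems place the transition from margin $1$ to margin $0$ at $q\asymp1/\log n+\ve$. For the strong SDP, $\ve=(K-1)/(2M)$. When $m$ is much larger than $NK^2$, the scheme of Theorem~\ref{thm:upper} charges a penalty even at some PPS solutions. The next theorem shows that a convex scheme must do so in order to beat the strong SDP.

\begin{thm}\label{thm:cap}
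Let $\mathcal C\subset\mathcal E$ be any closed convex set containing all PPS solutions. Let $f=0$ on $\mathcal C$ and $f=\infty$ elsewhere. Then, for either value of $\alpha$,
\[
\mathfrak M(q)\le\frac Cq\Big(\frac1{\log n}+\frac KM\Big).
\]
\end{thm}

For small schemes we can give the exact answer.

\begin{thm}\label{thm:exact}
Suppose that $q\log n\to c\in(0,\infty)$. If $\ve'\log n\to0$, then every scheme with $m$ measurements satisfies
\[
\mathfrak M(q)\le1-\tanh c+o(1).
\]
Conversely, there is a choice $\beta=(1+o(1))\frac{\log n}n$ such that, with probability $1-o(1)$, each of the GW-type, weak and strong SDPs has $\mar(X_\beta)\ge1-\tanh c-o(1)$ for all $q$-admissible $Q$.
\end{thm}

\begin{rem}
These are limits of \eqref{eq:sdp}, and the recovery problem itself is easy. Under \eqref{eq:tracks}, $(Q^2)_{ab}$ is at least $(1-\zeta-2q)n$ on true matches and at most $2qn$ on false ones. Counting triangles therefore succeeds for $q\le\frac15$. The theorems do not cover measurements chosen after seeing $Q$, constraints that exclude $\I$, or other regularizers. Nor do they rule out post-processing that exploits a vanishing margin. Proposition~\ref{prop:example} gives a separate example, with unequal track lengths, in which every threshold fails.
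\end{rem}

We sketch the impossibility argument. Group the landmarks into pairs of twins, and let a fraction $q$ of the image pairs confuse each landmark with its twin. Tracks only form in $X_\beta$ once $\beta n$ reaches about $\log n$. Merging twin tracks then improves the linear term by $qn$ per inlier, and costs only $\beta^{-1}\log2$ in entropy. So for $q\gg1/\log n$ the merger can only be prevented by $f$. The difficulty is to handle arbitrary measurements. We will find a matrix near the merged solution that has the same measurements as $\I$ and loses only about $\ve'n$ per inlier in the linear term.

\section{Hiding a partition from linear measurements}\label{sec:hide}

\begin{prop}\label{prop:hide}
Let $\mathcal S$ be a fixed $\sigma$-dimensional space of symmetric $L\times L$ matrices that contains $\I$. Let $(a_t,c_t)_{t=1}^\tau$ be random elements of $[L]\times[d]$, with the $a_t$ distinct. Suppose that, given the earlier pairs, $(a_t,c_t)$ takes each value with probability at most
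\[
p_t:=\frac2{(L-t+1)d}.
\]
Let $U=\sum_te_{a_t}e_{c_t}^\top$, and let $\Omega_\tau$ project onto the coordinates that are not chosen. Then there are random $V\in\R^{L\times d}$ and $W\in\R^{L\times L}$, with $\|V\|_\Fro^2\le\tau$ and $\|W\|\le1$, such that $Y:=VV^\top+WW^\top$ satisfies $Y-\I\perp\mathcal S$ and
\begin{align}
\E\big[\|V-U\|_\Fro^2+\|W-\Omega_\tau\|_\Fro^2\big]&\lesssim\frac Ld+\sum_{t=1}^\tau\min\{1,\sigma p_t\},\label{eq:hide1}\\
\E\|Y-\I\|_\Fro^2&\lesssim L^2/d.\label{eq:hide2}
\end{align}
\end{prop}

For $\tau\le3L/4$ the bound \eqref{eq:hide1} is $O((L+\sigma)/d)$. To see why this is the natural order, suppose that the constraints are $Y_{ab}=0$ on the edges of a graph. About one edge in $d$ falls inside a class of the partition, and we can remove one endpoint of each such edge from its class. The proposition says that arbitrary linear constraints cost no more.

The construction is Algorithm~\ref{alg:hide}. The matrix $V$ holds the classes built so far, and $WW^\top$ is the part of the identity that has not yet been used.

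\begin{algorithm}[ht]
\caption{Hiding a partition from $\mathcal S$}\label{alg:hide}
\begin{algorithmic}[1]
\State Set $V_0=0$ and $W_0=\Omega_0=\I$
\For{$t=1,\dots,\tau$}
\State Let $R_t$ be the orthogonal projection of $\xi_t:=e_{a_t}e_{c_t}^\top$ onto $\{\Omega_{t-1}W_{t-1}^\top AV_{t-1}:A\in\mathcal S\}$
\State Set $B_t=\xi_t-R_t$ and $D_t=W_{t-1}B_t$
\State Set $V_t=V_{t-1}+D_t$, \ $W_t=W_{t-1}(\I-B_tB_t^\top)^{1/2}$, \ $\Omega_t=\Omega_{t-1}-e_{a_t}e_{a_t}^\top$
\EndFor
\State\Return $V=V_\tau$ and $W=W_\tau$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Within one step we drop the indices and mark updated quantities with a prime.

\emph{Feasibility.} Since $\|B\|_\Fro\le1$, the square root exists and every $W_t$ is a contraction. We have $W'W'^\top=WW^\top-DD^\top$, so $Y=VV^\top+WW^\top$ changes by
\begin{equation}\label{eq:incr}
Y'-Y=DV^\top+VD^\top.
\end{equation}
Because $\Omega B=B$, each $A\in\mathcal S$ satisfies $\ip A{DV^\top}=\ip{\Omega W^\top AV}B=0$. Hence $Y_t-\I\perp\mathcal S$ for all $t$, and in particular $\Tr Y_t=L$. It follows that
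\begin{equation}\label{eq:mass}
\|V_t\|_\Fro^2=L-\|W_t\|_\Fro^2=\sum_{j\le t}\|D_j\|_\Fro^2\le t.
\end{equation}

\emph{A potential function.} Put $r=\|R\|_\Fro$, $w=1-W_{aa}$ and $\psi=\Tr[\Omega(\I-W)]$. Since $W$ is a contraction, $w$ and $\psi$ are nonnegative, and both $\|We_a-e_a\|$ and $\|W^\top e_a-e_a\|$ are at most $\sqrt{2w}$.

Write $W'=W-W\Gamma$, where $\Gamma=\I-(\I-BB^\top)^{1/2}$ satisfies $0\preceq\Gamma\preceq BB^\top$. By Cauchy--Schwarz,
\[
\psi'-\psi=-w+\Tr[\Omega'W\Gamma\Omega']\le-w+\|\Omega'WB\|_\Fro\|\Omega'B\|_\Fro .
\]
As $\Omega'e_a=0$, we have $\|\Omega'B\|_\Fro\le r$ and $\|\Omega'WB\|_\Fro\le\sqrt{2w}+r$. Using $r\sqrt{2w}\le w/2+r^2$, we get $\psi'-\psi\le-w/2+2r^2$. Summing from $\psi_0=0$ gives
\begin{equation}\label{eq:potential}
\psi_\tau+\tfrac12\sum_tw_t\le2\sum_tr_t^2.
\end{equation}

Next, $\|D-\xi\|_\Fro\le\sqrt{2w}+r$, so \eqref{eq:potential} yields
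\begin{equation}\label{eq:Dxi}
\sum_t\|D_t-\xi_t\|_\Fro^2\le18\sum_tr_t^2.
\end{equation}
Also $\ip R\xi=r^2$, so
\[
\ip D\xi=1-w-r^2-\ip R{(W^\top-\I)\xi}\ge1-\tfrac32w-2r^2.
\]
Therefore $1-\|D\|_\Fro^2\le2-2\ip D\xi\le3w+4r^2$. Expanding the square and using \eqref{eq:mass} and \eqref{eq:potential},
\begin{equation}\label{eq:Werr}
\|W_\tau-\Omega_\tau\|_\Fro^2=\sum_t\big(1-\|D_t\|_\Fro^2\big)+2\psi_\tau\le16\sum_tr_t^2.
\end{equation}

\emph{Averaging.} Let $\E_t$ denote expectation given the pairs before step $t$. Let $\mathcal L_t$ be a linear map on $\{B\in\R^{L\times d}:\Omega_{t-1}B=B\}$ that is determined by those pairs. The possible values of $\xi_t$ are orthonormal, and each has probability at most $p_t$. Hence, with the Hilbert--Schmidt and operator norms of $\mathcal L_t$,
\[
\E_t\|\mathcal L_t\xi_t\|_\Fro^2\le p_t\|\mathcal L_t\|_{\mathrm{HS}}^2,\qquad
\|\E_t\mathcal L_t\xi_t\|_\Fro\le\sqrt{p_t}\,\|\mathcal L_t\|_{\mathrm{op}}.
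\]
In particular $\E r_t^2\le\min\{1,\sigma p_t\}$. Note that $(\sum_t\sqrt{p_t})^2\le8L/d$. If $\|\mathcal L_t\|_{\mathrm{op}}\le\ell$ for all $t$, then splitting the sum into a martingale and a drift gives
\begin{equation}\label{eq:doob}
\E\Big\|\sum_t\mathcal L_t\xi_t\Big\|_\Fro^2\le2\sum_t\E\|\mathcal L_t\xi_t\|_\Fro^2+\frac{16\,\ell^2L}d.
\end{equation}

Apply \eqref{eq:doob} to the linear map $\xi_t\mapsto D_t-\xi_t$, with $\ell=2$. The sum is $V-U$, so \eqref{eq:Dxi} and \eqref{eq:Werr} give \eqref{eq:hide1}.

Then apply it to $\xi_t\mapsto D_tV_{t-1}^\top$. This map is $B\mapsto BV_{t-1}^\top$ composed with contractions on both sides. By \eqref{eq:mass}, its operator norm is at most $\sqrt L$ and its squared Hilbert--Schmidt norm is at most $(L-t+1)L$. Together with \eqref{eq:incr}, this gives \eqref{eq:hide2}.
\end{proof}

\section{Recovery}\label{sec:rec}

In this section we bound the scores of true and false matches separately, and then prove Theorem~\ref{thm:upper}. Until Section~\ref{sec:thresh}, we assume that \eqref{eq:tracks} holds and that $Q$ is $q$-admissible.

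\subsection{True matches}

Write $X=X_\beta$ as the Gram matrix of unit vectors $v_a$. Let $u_k$ be their mean over track $k$. For $a$ in that track put $\delta_a=\|v_a-u_k\|$, and define
\[
\mathcal D_k:=\sum_{a\in\text{track }k}\delta_a^2,\qquad\mathcal D:=\sum_k\mathcal D_k,\qquad\Phi:=\sum_{(a,b)\text{ false}}|X_{ab}|\le qnL.
\]
The sum of $1-X_{ab}$ over ordered pairs in track $k$ equals $L_k\mathcal D_k$. Hence
\begin{equation}\label{eq:trueD}
1-\tru(X)\lesssim\mathcal D/L.
\end{equation}

\begin{prop}\label{prop:true}
If $f(X^\star)<\infty$, then for every $\gamma>0$,
\[
\big[(1-\zeta-2q)n-\gamma/\beta\big]\,\mathcal D+f(X)-f(X^\star)\le\Phi+2nL\,e^{-\gamma}/\beta.
\]
\end{prop}

\begin{proof}
Within a track, $1-X_{ab}=\frac12\|v_a-v_b\|^2\le\delta_a^2+\delta_b^2$. The sum of $1-X_{ab}$ over missing matches is thus at most $2qn\mathcal D$, so
\[
\ip Q{X^\star-X}\ge(1-\zeta-2q)n\mathcal D-\Phi.
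\]
Apply (ii) to the block-diagonal matrix $H$ that vanishes on the outliers and equals $(\log L_k)\I-\gamma(\I-\mathbf 1\mathbf 1^\top/L_k)$ on track $k$. Here $\ip XH=S(X^\star)-\gamma\mathcal D$ and $\Tr\,e^H\le L+e^{-\gamma}\sum_kL_k^2$. Therefore
\[
S(X^\star)-S(X)\le\gamma\mathcal D+2nLe^{-\gamma}.
\]
Comparing the objective values of $X$ and $X^\star$ finishes the proof.
\end{proof}

\subsection{False matches}

\begin{prop}\label{prop:false}
The GW-type, weak and strong SDPs satisfy $\fal(X_\beta)\le\tanh(\beta qn)$ for every $\beta>0$.
\end{prop}

\begin{proof}
Assume $F\ne0$. Let $X'=e^{\beta(Q-F)+\diag(\lambda)}$ solve the GW-type SDP for the input $Q-F$. It is block diagonal with respect to the tracks and the individual outliers. Hence $X'$ vanishes on false matches and has $X'^{(i,i)}=\I_K$, so it is feasible for all three SDPs. The dual terms therefore cancel in
\[
\ip{\log X-\log X'}{X-X'}=\beta\ip F{X-X'}\le\beta\Phi.
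\]
For each unordered false match, take the two matrices $(e_a\pm e_b)(e_a\pm e_b)^\top/(2qn)$. The sum of all these matrices is diagonal and at most $\I$, so one more diagonal matrix completes a family as in (iii). The outcomes for the match $\{a,b\}$ are $(1\pm X_{ab})/(qn)$ under $X$ and $1/(qn)$ under $X'$. Thus
\[
\frac1{qn}\sum_{(a,b)\text{ false}}|X_{ab}|\artanh|X_{ab}|\le\beta\Phi.
\]
The function $z\artanh z$ is convex, so Jensen's inequality gives $z\artanh z\le\beta qnz$ for $z=\fal(X)$.
\end{proof}

Suppose now that $q=O(1/\log n)$. Put $\rho=(\log n)^{-1/2}$ and $\beta=(1+\rho)\frac{\log n}n$. For any of the three SDPs, Proposition~\ref{prop:true} with $\gamma=\log n$ gives $\frac12\rho n\mathcal D\le qnL+2nL/\log n$. So $\mathcal D=o(L)$, and
\begin{equation}\label{eq:tanh}
\mar(X_\beta)\ge1-\tanh\big((1+\rho)\,q\log n\big)-o(1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

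If $\ve\le1/\log n$, we may assume $q\le2/\log n$, since the claim is otherwise trivial for large $C$. Then \eqref{eq:tanh} proves the theorem. So suppose $\ve>1/\log n$. We may likewise assume $q\le\frac1{16}$.

\emph{Choice of measurements.} We choose disjoint \emph{groups} of keypoints and measure the off-diagonal entries within each group. A group \emph{witnesses} landmarks $k\ne k'$ if it contains exactly one keypoint from each of their tracks. Let $g=\lfloor\ve M/(4K)\rfloor$.

If $g\ge2$, take $\lfloor N/g\rfloor$ groups, each a union of $g$ images. This uses at most $LgK/2\le m$ measurements. An image shows $k$ but not $k'$ with probability at least $K/(4M)$, and it shows neither with probability at least $1-2K/M$. Since $gK\le M/4$, a group is a witness with probability $\gtrsim(gK/M)^2$.

If $g\le1$, then $m<8NK^2$. Take $\min\{N,\lfloor m/\binom K2\rfloor\}$ single images as groups. Each is a witness with probability $\gtrsim(K/M)^2$.

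In both cases the number of witnesses for a given pair is binomial with mean $\gtrsim\ve n\ge n/\log n$. By the Chernoff bound and \eqref{eq:growth}, with probability $1-o(1)$ every pair has $\gtrsim\ve n$ witnesses. We work on this event.

\emph{Choice of penalty.} Let $z_a(X)$ be the maximum of $X_{ab}^2$ over the other members $b$ of the group of $a$, with $z_a=0$ if $a$ is in no group. Take the convex penalty and inverse temperature
\[
f(X)=\frac n{16}\sum_az_a(X),\qquad\beta=\frac{40\log L}n.
\]
Call an inlier \emph{repeated} if its group contains another keypoint of its track. Then $z_a(X^\star)$ is the indicator that $a$ is repeated. Let $\pi$ be a permutation of the repeated inliers that has no fixed points and preserves groups and tracks. For repeated $a$,
\[
1-z_a(X)\le2(1-X_{a,\pi(a)})\le2(\delta_a^2+\delta_{\pi(a)}^2).
\]
Let $\mathcal Z_k$ be the sum of $z_a(X)$ over the unrepeated inliers of track $k$, and let $\mathcal Z=\sum_k\mathcal Z_k$. Then $f(X)-f(X^\star)\ge\frac n{16}(\mathcal Z-4\mathcal D)$. Proposition~\ref{prop:true} with $\gamma=\beta n/4$ gives
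\begin{equation}\label{eq:DZ}
\frac n{16}(\mathcal D+\mathcal Z)\le\Phi+L^{-7}.
\end{equation}
If $m=N\binom K2$, the groups are all the images. Then \eqref{eq:DZ} also holds for the strong SDP, for which $\mathcal Z=0$ and $f(X)=f(X^\star)=0$. The rest of the proof applies to both schemes.

\emph{Conclusion.} By \eqref{eq:DZ} and \eqref{eq:trueD}, $\tru(X)\ge1-Cq-o(1)$. For $a$ in track $k$ and $b$ in track $k'$ we have $|X_{ab}-u_k\cdot u_{k'}|\le\delta_a+\delta_b$. Summing over the witnesses of $k\neq k'$ yields
\[
\ve n\,(u_k\cdot u_{k'})^2\lesssim\mathcal Z_k+\mathcal D_k+\mathcal D_{k'}.
\]
Each track takes part in $O(qn^2)$ false matches. Hence
\[
\sum_{(a,b)\text{ false}}X_{ab}^2\lesssim\frac{qn^2}{\ve n}(\mathcal Z+\mathcal D)+qn\mathcal D\lesssim\frac q\ve(\Phi+L^{-7}).
\]
Dividing by the number of false matches, if there are any, gives $\fal(X)^2\lesssim\frac q\ve(\fal(X)+L^{-7})$. Thus $\fal(X)\le Cq/\ve+L^{-7}$, which completes the proof. \qed

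\subsection{Rounding by thresholds}\label{sec:thresh}

Outside the random model, unequal track lengths can reverse the order of the scores at every temperature.

\begin{prop}\label{prop:example}
Let $\Delta$ divide $\ell$. Consider any ground truth in which two tracks of length $\ell$ lie in disjoint sets of images. Let $Q=X^\star+F$, where $F$ joins these tracks by $\ell/\Delta$ disjoint complete bipartite graphs with $\Delta$ vertices on each side. For each of the three SDPs and every $\beta$, every false match scores at least as high as every match between distinct keypoints of any other track of length at most $2\Delta$.
\end{prop}

\begin{proof}
On each connected component of $Q$, the matrix $e^{\beta Q}$ has constant diagonal by symmetry. Dividing by that constant gives the GW-type solution. Each component meets each image at most once, so this matrix also solves the other two SDPs. On a clean track of length $j$ the off-diagonal score is
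\[
s_j=\frac{e^{\beta j}-1}{e^{\beta j}+j-1},
\]
as in \cite{LS}. It increases with $j$.

On the two long tracks, $Q$ has diagonal blocks $J=\mathbf 1_\ell\mathbf 1_\ell^\top$ and off-diagonal blocks $B=\I\otimes\mathbf 1_\Delta\mathbf 1_\Delta^\top$. These commute, so $e^{\beta Q}$ has blocks $e^{\beta J}\cosh\beta B$ and $e^{\beta J}\sinh\beta B$. A false match therefore has score
\[
\frac{z\sinh\beta\Delta}{z\cosh\beta\Delta+1-1/\Delta},\qquad z=\frac{e^{\beta\ell}-1}\ell+\frac1\Delta\ge\frac{e^{\beta\Delta}}\Delta.
\]
This expression is nondecreasing in $z$, and it equals $s_{2\Delta}$ at $z=e^{\beta\Delta}/\Delta$.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We may assume $q\ge1/\log^2n$, since the claim is otherwise trivial. Let $L_0$ be the number of inliers and $\nu=L_0/M$. Define
\[
\varphi(z)=z\log z,\qquad e(z)=\varphi(z)+\varphi(1-z),\qquad h(t)=\tfrac12[\varphi(1+t)+\varphi(1-t)].
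\]
Then $e\ge-\log2$ on $[0,1]$, and $0\le h\le\log2$ on $[-1,1]$.

\subsection{The hard instance}

Let $T$ be the permutation matrix of an involution of $[M]$ without fixed points. It sends each landmark to its \emph{twin}. Independently for each $i<j$, set
\[
Q^{(i,j)}=\begin{cases}P^{(i)}TP^{(j)\top}&\text{with probability }q-2\zeta,\\P^{(i)}P^{(j)\top}&\text{otherwise.}\end{cases}
\]
Let $\mathcal G$ be the event that \eqref{eq:tracks} holds, $Q$ is $q$-admissible, and
\begin{equation}\label{eq:conc}
\|F-qPTP^\top\|\le C\zeta n,\qquad\|Q-P((1-q)\I+qT)P^\top\|\le C\zeta n.
\end{equation}

We claim that $\mathcal G$ has probability $1-O(1/n)$. Condition on a ground truth satisfying \eqref{eq:tracks}. The numbers of false and of missing matches at an inlier are binomial, with at most $2n$ trials and mean at most $(q-\zeta)n$. Hoeffding's inequality and \eqref{eq:growth} then give admissibility.

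Next, $F-\E F$ is a sum over image pairs of independent terms of norm at most $1$. Their squares are diagonal and sum to at most $2n\I$. So (v) gives $\|F-\E F\|\le\zeta n$ with the required probability. The same holds for the matrix of missing matches. Finally, the diagonal blocks and the shift $2\zeta$ change the means by $O(\zeta n)$ in norm. This proves the claim. The complement of $\mathcal G$ contributes $O(1/n)$ to $\mathfrak M(q)$.

On $\mathcal G$, let $\hat P$ be $P$ with its columns normalized. Its columns are orthonormal, and for any $B$ with $\|B\|\le2$,
\begin{equation}\label{eq:Phat}
\|PBP^\top-\nu\hat PB\hat P^\top\|\lesssim\zeta n.
\end{equation}
For $X\in\mathcal E$ define
\[
x=\ip{\hat P\hat P^\top}X/L_0,\qquad y=\ip{\hat PT\hat P^\top}X/L_0,\qquad t=y/x,
\]
with $t=0$ if $x=0$. Then $|y|\le x\le1$. Since $\|X\|_1=L$, \eqref{eq:conc} and \eqref{eq:Phat} imply
\begin{equation}\label{eq:energyX}
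\ip QX=\nu L_0\,[x(1-q+qt)+O(\zeta)].
\end{equation}
In the same way, $\tru(X)=x+O(\zeta)$ and $\ip FX=\nu L_0[qy+O(\zeta)]$. Taking $X=\mathbf 1\mathbf 1^\top$ shows that there are $\nu L_0[q+O(\zeta)]$ false matches. Therefore
\begin{equation}\label{eq:marX}
\mar(X)\le x(1-t)+C\zeta/q.
\end{equation}

Now apply (i) to the projectors $\frac12\hat P(\I\pm T)\hat P^\top$, $\Omega$ and $\I-\Omega-\hat P\hat P^\top$. The first two have rank $M/2$ and weights $L_0x(1\pm t)/2$. The third has weight equal to its rank. The last has rank less than $L_0$ and weight $L_0(1-x)$. We obtain
\begin{equation}\label{eq:entropyX}
S(X)/L_0\ge x\log\nu+xh(t)+e(x).
\end{equation}

\subsection{Two matrices with zero penalty}\label{app:two}

In this subsection we do not condition on $\mathcal G$. Let $\mathcal S$ be spanned by the $A_j$ and the diagonal matrices, so that $\sigma\le m+L$. Condition on $L_0$ and list the inliers in uniformly random order. Given the earlier inliers and their landmarks, the next inlier is uniform among the remaining keypoints. Its landmark is uniform among at least $M-K\ge M/2$ choices.

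Proposition~\ref{prop:hide} therefore applies twice with $\tau=L_0$. First take the landmarks as labels, with $d=M$. Then take the twin pairs as labels, with $d=M/2$. For $j=0,1$ respectively, we obtain $G_j=[V_j,W_j]$ approximating $G_j^\circ=[U_j,\Omega]$, where
\[
Y_j^\circ:=G_j^\circ G_j^{\circ\top}=P(\I+jT)P^\top+\Omega.
\]
The matrices $Y_j=G_jG_j^\top$ lie in $\mathcal E$ and have the same measurements as $\I$. Hence \emph{$f$ vanishes on the convex hull of $\I$, $Y_0$ and $Y_1$}. Put
\[
\eta=\max_j\frac{\|G_j-G_j^\circ\|_\Fro^2}L,\qquad\kappa=1+\max_j\frac{\|Y_j\|_\Fro^2}{nL},\qquad\delta=\sqrt\eta+\zeta.
\]
All rows of $G_j$ and $G_j^\circ$ are unit vectors, so $\eta\le4$. We claim that
\begin{equation}\label{eq:moments}
\E\eta\le C\ve'+o(1/\log n),\qquad\E\kappa\le C.
\end{equation}
The second bound follows from \eqref{eq:hide2}. If $\alpha=\frac12$, then $L_0\le3L/4$ except with probability $e^{-L/8}$, and \eqref{eq:hide1} gives $\E\eta\lesssim\ve+1/M$. If $\alpha=1$, use
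\[
\sum_{i=1}^L\min\{1,zL/i\}\le zL\log(e/z)\qquad(0<z\le1)
\]
with $z=\ve$ and with $z=1/M$. This gives $\E\eta\lesssim\ve'+\log(eM)/M$. Since $M\ge\log^2n$, the claim follows in both cases.

\subsection{A competitor}

We return to the event $\mathcal G$. For $x,s\in[0,1]$ let
\[
Z=x[(1-s)Y_0+sY_1]+(1-x)\I.
\]
We show that $Z$ nearly attains \eqref{eq:energyX} and \eqref{eq:entropyX}, with $s$ in place of $t$:
\begin{align}
\ip QZ&\ge\nu L_0\big[x(1-q+qs)-C\big(\eta+\zeta+(1-s)q\sqrt\eta\big)\big],\label{eq:energyZ}\\
S(Z)/L_0&\le x\log\nu+xh(s)+e(x)+C\sqrt{\delta\kappa}.\label{eq:entropyZ}
\end{align}

\emph{The linear term.} By \eqref{eq:energyX}, $\ip Q{Y_j^\circ}=\nu L_0[1-q+qj+O(\zeta)]$. Let $\rho_a$ be the norm of row $a$ of $G_j-G_j^\circ$. If rows $a$ and $b$ of $G_j^\circ$ agree, then $1-(Y_j)_{ab}\le\rho_a^2+\rho_b^2$. Each row of $Q$ has at most $2n$ ones, so such pairs lose $O(nL\eta)$ in total.

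This covers all nonzero entries of $Q$, except the false matches when $j=0$. For those, $|(Y_0)_{ab}|\le\rho_a+\rho_b$, and the total loss is at most $2qnL\sqrt\eta$. Since $\ip Q\I\ge0$, \eqref{eq:energyZ} follows.

\emph{The entropy.} We compare $Z$ with
\[
Z^\circ=x[\nu\hat P(\I+sT)\hat P^\top+\Omega]+(1-x)\I.
\]
The eigenvalues of $Z^\circ$ are $x\nu(1\pm s)+1-x$, each $M/2$ times, then $1-x$ with multiplicity $L_0-M$, and $1$ with multiplicity $L-L_0$.

We have $\|Y_j-Y_j^\circ\|_1\le2\sqrt L\,\|G_j-G_j^\circ\|_\Fro$, and the difference in \eqref{eq:Phat} has rank at most $M$. Hence $\|Z-Z^\circ\|_1\lesssim\delta L$. Also $\|Z-Z^\circ\|_\Fro^2\lesssim\kappa nL$. Let $\lambda_i$ and $\lambda_i^\circ$ be the eigenvalues of $Z$ and $Z^\circ$ in decreasing order, and let $z_i=|\lambda_i-\lambda_i^\circ|$. By (iv),
\begin{equation}\label{eq:mirsky}
\sum_iz_i\lesssim\delta L,\qquad\sum_iz_i^2\lesssim\kappa nL.
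\end{equation}

Put $r=2M$. The matrix $x[(1-s)V_0V_0^\top+sV_1V_1^\top]$ has rank at most $r$ and trace at most $xL_0$. The rest of $Z$ lies between $0$ and $\I$. By the min--max principle, $\lambda_i\le1$ for $i>r$ and $\sum_{i\le r}\lambda_i\le xL_0+r$. Consequently
\begin{equation}\label{eq:split}
S(Z)\le(xL_0+r)\log\nu+\nu\sum_{i\le r}\varphi(\lambda_i/\nu)+\sum_{i>r}\varphi(\lambda_i).
\end{equation}

For $u\ge0$ and $0\le v\le3$ we have $|\varphi(u)-\varphi(v)|\lesssim|u-v|^{1/2}+|u-v|^{3/2}$. Moreover $z_i\le1$ for $i>r$. So replacing $\lambda_i$ by $\lambda_i^\circ$ in \eqref{eq:split} changes its right side by at most a constant times
\[
\nu^{1/2}\sum_{i\le r}z_i^{1/2}+\nu^{-1/2}\sum_{i\le r}z_i^{3/2}+\sum_{i>r}z_i^{1/2}\lesssim L\sqrt{\delta\kappa}.
\]
The last step uses Cauchy--Schwarz, \eqref{eq:mirsky} and $\nu r=2L_0$.

For the explicit spectrum of $Z^\circ$, each eigenvalue $\lambda^\circ\le1$ has $|\varphi(\lambda^\circ/\nu)|\lesssim\nu^{-1/2}$. It follows that
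\[
\nu\sum_{i\le r}\varphi(\lambda_i^\circ/\nu)=L_0[\varphi(x)+xh(s)]+O(L/\sqrt n),\qquad
\sum_{i>r}\varphi(\lambda_i^\circ)=L_0\,\varphi(1-x)+O(M).
\]
These errors and $r\log\nu$ are all $O(L\sqrt\zeta)$. This proves \eqref{eq:entropyZ}.

\subsection{Comparison of objective values}

Let $X=X_\beta$, with parameters $x$ and $t$, and put $b=\beta\nu$. Since $f\ge0$, the value of $S(X)-\beta\ip QX$ is no larger than at any point of $\mathcal E$ where $f$ vanishes.

Comparison with $\I$ gives $S(X)\le\beta\ip QX$. By \eqref{eq:energyX} and \eqref{eq:entropyX},
\begin{equation}\label{eq:hot}
x(\log\nu-b)\le\log2+C\zeta b.
\end{equation}
Next compare with $Z$, built from the same $x$. Writing $g(t)=h(t)-bqt$, we get for every $s\in[0,1]$
\begin{equation}\label{eq:master}
x[g(t)-g(s)]\le Cb\big(\eta+\zeta+(1-s)q\sqrt\eta\big)+C\sqrt{\delta\kappa}.
\end{equation}
Since $g(t)-g(1)\ge bq(1-t)-\log2$, the choice $s=1$ gives
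\begin{equation}\label{eq:cold}
x(1-t)\le\frac Cq\Big(\eta+\zeta+\frac{1+\sqrt{\delta\kappa}}b\Big).
\end{equation}

If $b\le\frac12\log\nu$, then \eqref{eq:hot} gives $x(1-t)\le2x\lesssim1/\log n$. Otherwise we use \eqref{eq:cold}. By \eqref{eq:marX}, on $\mathcal G$ and for all $\beta$ at once,
\[
\mar(X_\beta)\le\frac Cq\Big(\eta+\frac{\sqrt\kappa}{\log n}\Big).
\]
Taking expectations and using \eqref{eq:moments} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:cap}}

We replace the construction of Section~\ref{app:two} by a direct one. Take $G_0=G_0^\circ$, so that $Y_0=X^\star$. Call an inlier \emph{bad} if its image also shows the twin of its landmark. Let $V_1$ be $U_1$ with the bad rows set to zero, and let $W_1$ project onto the outliers and the bad inliers.

Then $Y_1$ is a PPS solution, so the convex hull of $\I$, $Y_0$ and $Y_1$ lies in $\mathcal C$. We still have $\|V_j\|_\Fro^2\le L_0$ and $\|W_j\|\le1$. An inlier is bad with probability at most $K/M$, so $\E\eta\le2K/M$. On $\mathcal G$ we have $\kappa\le C$. The rest of Appendix~\ref{app:lower} applies without change. \qed

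\section{Proof of Theorem \ref{thm:exact}}

The converse statement is \eqref{eq:tanh}. For the bound on $\mathfrak M(q)$ we keep the notation of Appendix~\ref{app:lower}. By \eqref{eq:moments} and Markov's inequality, there is a sequence $\omega\to\infty$ with $\omega\le\sqrt{\log n}$ such that, with probability $1-o(1)$, the event $\mathcal G$ holds and
\[
(\eta+\zeta)\log n\le\omega^{-4},\qquad\delta\kappa\le\omega^{-1}.
\]
By \eqref{eq:marX}, it suffices to show on this event that $x(1-t)\le1-\tanh c+o(1)$, uniformly in $b$.

If $b\le(1-1/\omega)\log\nu$, then \eqref{eq:hot} gives $x=o(1)$. If $b\ge\omega\log\nu$, then \eqref{eq:cold} gives $x(1-t)=o(1)$.

In the remaining range, take $s=\tanh(bq)\ge\tanh c-o(1)$. Since $h'=\artanh$ and $h''\ge1$, we have $g'(s)=0$ and $g(t)-g(s)\ge\frac12(t-s)^2$. Since $b\le\omega\log\nu$, the right side of \eqref{eq:master} is $o(1)$. Hence $x|t-s|=o(1)$, and
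\[
x(1-t)\le1-s+o(1)\le1-\tanh c+o(1).
\]
This completes the proof. \qed

\end{document}
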